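# Doubly Robust Proxy Causal Learning without Source Conditions: The Exact Uniform Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform estimation of the dose-response curve in proxy causal learning (PCL). The guarantees available for kernel doubly robust estimators rest on source conditions for two ill-posed bridge equations, and they contain the product of the two bridge errors. We add a closed-form correction that removes this product and involves no density ratio. The corrected estimator is almost surely uniformly consistent whenever both bridges lie in their reproducing kernel Hilbert spaces. It is asymptotically normal and yields exact simultaneous confidence bands even when the bridges are learned at a logarithmic rate. Our main result determines the local minimax error in the supremum norm for Hölder curves, including its constant. The corrected estimator attains this constant with no source condition, no rate for the bridge estimates, and no bound on the ill-posedness.

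## 1 Introduction and related works

A dose-response curve describes the mean outcome of a population under each level of a treatment. In observational data it is usually confounded by variables that were never recorded. Proxy causal learning (PCL) recovers the curve from two noisy measurements of these variables, a treatment proxy $Z$ and an outcome proxy $W$.

One line of work identifies the curve through an *outcome bridge* $h_0$ [18], which the kernel methods KPV and PMMR estimate [17]. A second uses a *treatment bridge* $\varphi_0$ [7], which the method KAP estimates without density ratios [3]. Doubly robust (DR) estimators combine the two, for binary [7] and continuous [21] treatments.

Our starting point is the work of Bozkurt et al. [4]. Their main results (Theorems 4.1 and 4.2) show that the density ratio-free estimators DRKPV and DRPMMR are uniformly consistent. With $t$ observations, their bound has the form

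$$\sup_a|\hat\theta(a)-\theta(a)|=O_p\big(\delta_t+\|\hat h-h_0\|\,\|\hat\varphi-\varphi_0\|\big),\tag{1}$$

where $\delta_t$ is the error of a final regression on the treatment. They impose a source condition at every stage, and the product in (1) can decay at an arbitrarily slow polynomial rate. Their Remark 4.3 leaves asymptotic normality and efficiency open.

Later work still depends on how well the bridges are learned. The neural estimator of [5] has a remainder governed by the smaller projected bridge error. Ham, Wu and Cui [9] obtain normality and bands for scalar treatments, with general learners, under product rate conditions. For scalar functionals, Bennett et al. [1] need a source condition on one of the two equations. When there is no hidden confounding, Kim and Wang [12] obtain minimax rates from membership in a reproducing kernel Hilbert space (RKHS) alone. Exact supremum-norm constants are known for regression, white noise and density estimation [13, 8, 2, 14]. We know of no such result for PCL.

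In this work, we add a regularized second-order term to the DR estimator, separately at each dose. This term is a relative of higher-order influence function corrections [20], whose proximal form appears in [16], and of augmented minimax linear estimation [10]. It can also be read as one step of iterated Tikhonov regularization, as used in [1]. The passage to an exact constant uses the optimal recovery argument of Donoho [8] and the many-signs lower bound of Korostelev [13]. Our additions are the error analysis of the correction, and least favourable laws that satisfy both bridge equations exactly.

Our key contributions are:

(i) We prove the uniform consistency of [4] without any source condition, eigenvalue decay or well-specified embedding, and we remove the product from (1).

(ii) We obtain asymptotic normality and simultaneous bands without a product rate condition, without sample splitting, and without uniqueness of the bridges.

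(iii) We determine and attain the exact local minimax constant in the supremum norm, under arbitrary ill-posedness.

Section (2) describes the model, Section (3) the algorithm, and Section (4) the results. Section (5) concludes. Proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

We observe i.i.d. copies $(y_i,z_i,w_i,a_i)_{i=1}^t$ of $(Y,Z,W,A)\sim P$. The outcome $Y$ is real, and $\mathcal A$ denotes the support of the treatment $A$. A hidden confounder $U$ satisfies $Y\perp Z\mid U,A$ and $W\perp(Z,A)\mid U$.

**Definition 2.1.** The dose-response curve is $\theta(a)=\mathbb E[\mathbb E[Y\mid A=a,U]]$.

### 2.1 Bridge function-based identification

Let $r=d(P_W\otimes P_A)/dP_{W,A}$. The outcome and treatment bridges are solutions of

$$\mathbb E[Y-h_0(W,A)\mid Z,A]=0,\qquad \mathbb E[\varphi_0(Z,A)\mid W,A]=r(W,A).\tag{2}$$

When the proxies are complete for $U$, one has $\theta(a)=\mathbb E[h_0(W,a)]$ [18]. From now on this formula defines our target, and (2) is the only structure we use.

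### 2.2 Doubly robust identification

Write

$$\varepsilon=Y-h_0(W,A),\qquad \chi=\varphi_0(Z,A)\,\varepsilon,\qquad v(a)=\mathbb E[\chi^2\mid A=a].$$

For bounded $g$, the equations (2) give

$$\mathbb E[\varepsilon\, g(Z)\mid A]=0,\qquad \mathbb E[\varphi_0(Z,A)\,g(W)\mid A]=\mathbb E[g(W)].\tag{3}$$

Thus the pseudo-outcome $\varphi(Z,A)\{Y-h(W,A)\}+\int h(w,A)\,dP_W(w)$ has conditional mean $\theta(A)$ if either $h$ or $\varphi$ is a bridge. This construction is due to [11] without hidden confounding and to [22, 9] in PCL.

## 3 Nonparametric kernel methods

### 3.1 Reproducing kernel Hilbert spaces

For $\mathcal F\in\{\mathcal A,\mathcal W,\mathcal Z\}$, let $k_{\mathcal F}$ be a kernel with RKHS $\mathcal H_{\mathcal F}$, feature map $\phi_{\mathcal F}$ and Gram matrix $\mathbf K_{FF}$. Put $\mathcal H_{\mathcal{WA}}=\mathcal H_{\mathcal W}\otimes\mathcal H_{\mathcal A}$ and $\phi_{\mathcal{WA}}=\phi_{\mathcal W}\otimes\phi_{\mathcal A}$, and likewise for $\mathcal Z$. Let $\mu_W=\mathbb E\phi_{\mathcal W}(W)$, with empirical mean $\hat\mu_W$.

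**Assumption 3.1.**

(i) The three domains are Polish, and the kernels are continuous and bounded. We normalize the bound to $1$.

(ii) For some $B$, $\mathbb E[|Y|^q\mid A]\le q!\,B^q$ for all integers $q\ge2$.

(iii) The equations (2) have solutions $h_0\in\mathcal H_{\mathcal{WA}}$ and $\varphi_0\in\mathcal H_{\mathcal{ZA}}$.

The hypotheses of either main theorem of [4] imply Assumption (3.1).

### 3.2 Corrected doubly robust algorithm for dose-response curve estimation

Let $\xi=\xi(a)\in\mathbb R^t$ be regression weights that depend only on $a$ and on the *design* $(a_1,\dots,a_t)$. Define

$$\hat T=\sum_i\xi_i\,\phi_{\mathcal{ZA}}(z_i,a_i)\otimes\phi_{\mathcal{WA}}(w_i,a_i),\quad \hat\nu=\sum_i\xi_i\,y_i\,\phi_{\mathcal{ZA}}(z_i,a_i),\quad \hat\mu=\hat\mu_W\otimes\sum_i\xi_i\,\phi_{\mathcal A}(a_i).\tag{4}$$

We view $\hat T$ as an operator from $\mathcal H_{\mathcal{WA}}$ to $\mathcal H_{\mathcal{ZA}}$. The smoothed pseudo-outcome is

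$$F(h,\varphi)=\langle h,\hat\mu\rangle+\langle\varphi,\hat\nu-\hat Th\rangle.$$

Given *pilot* estimates $\hat h,\hat\varphi$ and a number $\rho>0$, our estimator is

$$\hat\theta(a)=F(\hat h,\hat\varphi)+\big\langle\hat\mu-\hat T^*\hat\varphi,\;G(\hat\nu-\hat T\hat h)\big\rangle,\qquad G=(\hat T^*\hat T+\rho^2)^{-1}\hat T^*.\tag{5}$$

The pilots may be fitted on the same data. We write $e_t=\|\hat h-h_0\|+\|\hat\varphi-\varphi_0\|$ for their error in RKHS norm.

**Algorithm 1** (closed form of (5), derived in S.M. (A)).

1. Compute $\hat\varepsilon_i=y_i-\hat h(w_i,a_i)$, $\hat\varphi_i=\hat\varphi(z_i,a_i)$ and $\hat\chi_i=\hat\varphi_i\hat\varepsilon_i$.
2. With $\Xi=\operatorname{diag}\xi(a)$, form
$$\mathbf L=\mathbf K_{WW}\odot\mathbf K_{AA},\quad \mathbf M=\Xi(\mathbf K_{ZZ}\odot\mathbf K_{AA})\Xi,\quad \mathbf d=(t^{-1}\mathbf K_{WW}\mathbf 1)\odot(\mathbf K_{AA}\xi)-\mathbf L\Xi\hat{\boldsymbol\varphi}.$$
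3. Return
$$\hat\theta(a)=\sum_i\xi_i\Big\{\hat\chi_i+\frac1t\sum_j\hat h(w_j,a_i)\Big\}+\mathbf d^\top(\mathbf{ML}+\rho^2\mathbf I)^{-1}\mathbf M\hat{\boldsymbol\varepsilon}.$$

**Pilots.** One may use KPV or PMMR together with KAP. Alternatively, evaluate (4) at $\xi_i\equiv1/t$ and take PMMR and its dual:

$$\hat h=(\hat T^*\hat T+t^{-1/2})^{-1}\hat T^*\hat\nu,\qquad \hat\varphi=(\hat T\hat T^*+t^{-1/2})^{-1}\hat T\hat\mu.\tag{6}$$

**Ridge weights.** These are $\xi(a)=(\mathbf K_{AA}+t\lambda\mathbf I)^{-1}\mathbf K_{Aa}$, and they apply on any treatment space. For them we also define a *frozen* variant $\hat\theta^\circ$ of (5). It replaces $a_i$ by $a$ inside the features in $\hat T$ and $\hat\nu$, and uses $\hat\mu=\hat\mu_W\otimes\phi_{\mathcal A}(a)$. Its first term $F(\hat h,\hat\varphi)$ is exactly the estimator of [4] with a common final-stage regularizer.

**Local weights.** Let $\mathcal A\subset\mathbb R^d$, and let $K\neq0$ be smooth and supported in the interior of a closed ball $\mathbb B$ centred at $0$. Let $\Omega\ge0$ be smooth, supported in $\mathbb B$, and equal to $1$ near the support of $K$. Let the vector $\mathbf u$ list $K$ and the monomials of degree at most $k$. For a bandwidth $b$ and $x_i=(a_i-a)/b$, set

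$$\xi_i(a)=\Big(\int K\mathbf u\Big)^{\!\top}\Big(\sum_j\Omega(x_j)\mathbf u(x_j)\mathbf u(x_j)^\top\Big)^{-1}\mathbf u(x_i)\,\Omega(x_i),\tag{7}$$

with a pseudoinverse if needed. These weights imitate the kernel $K$ without estimating the density of $A$.

## 4 Consistency and efficiency results

### 4.1 Uniform consistency

**Theorem 4.1.** Suppose Assumption (3.1) holds, and use ridge weights.

(a) Let $\lambda=\rho=t^{-1/4}$, and let the pilots have almost surely bounded norms. Then $\sup_{a\in\mathcal A}|\hat\theta(a)-\theta(a)|\to0$ almost surely.

(b) Suppose that $\nu_a=\mathbb E[Y\phi_{\mathcal Z}(Z)\mid A=a]$ and $C_a=\mathbb E[\phi_{\mathcal Z}(Z)\otimes\phi_{\mathcal W}(W)\mid A=a]$ are continuous in $a$. Suppose that their ridge estimates have error $O_p(\delta_t)$ uniformly in $a$, where $\delta_t\ge t^{-1/2}$. If $\rho=\delta_t$ and $e_t=O_p(1)$, then
$$\sup_{a\in\mathcal A}|\hat\theta^\circ(a)-\theta(a)|=O_p(\delta_t).$$

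Both pilots may be inconsistent here; for example, $\hat h=\hat\varphi=0$ is allowed.

Part (b) is (1) without the product. The final-stage assumptions of [4], with source exponent $\beta_3$ and decay parameter $p_3$, give $\delta_t=t^{-(\beta_3-1)/(2\beta_3+2p_3)}$ by [15, Theorem 3]. The source and decay conditions on the earlier stages are no longer needed. For instance, when all source exponents equal $2$ and all decay parameters equal $1$, the DRKPV bound is $t^{-1/9}$ and ours is $t^{-1/6}$.

### 4.2 Asymptotic normality and confidence bands

Define the smoothed curve and the squared standard error by

$$\bar\theta(a)=\sum_i\xi_i(a)\theta(a_i),\qquad \hat\sigma^2(a)=\sum_i\xi_i(a)^2\hat\chi_i^2.$$

Put $\bar\xi=\xi/\|\xi\|_2$, $\pi_1(a)=\|\bar\xi(a)\|_\infty$ and $\pi_2(a)=t^{-1/2}\|\sum_i\bar\xi_i(a)\phi_{\mathcal A}(a_i)\|$.

**Theorem 4.2.** Suppose Assumption (3.1) holds and $v$ is bounded away from zero. Let $\rho=M_t\|\xi(a)\|_2$.

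(a) Fix $a$. If $M_t\to\infty$, and $M_te_t^2$, $\pi_1(a)$ and $\pi_2(a)$ tend to zero in probability, then
$$\frac{\hat\theta(a)-\bar\theta(a)}{\hat\sigma(a)}\rightsquigarrow\mathcal N(0,1).$$

(b) Let $M_t=\log^2t$, $e_t=O_p(\log^{-5}t)$ and $\mathcal A_0\subset\mathcal A$. Suppose that, for some $c,C>0$ and with probability tending to one:

- $\pi_1\le t^{-c}$ and $\pi_2\le1/\log t$ on $\mathcal A_0$;
- the set $\{\bar\xi(a):a\in\mathcal A_0\}$ contains a $(1/t)$-net in $\ell_1$ with at most $t^C$ elements.

Let $g_i$ be independent standard normal variables, and let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of $\sup_{\mathcal A_0}|\sum_i\xi_i(a)\hat\chi_ig_i|/\hat\sigma(a)$. Then
$$P\big(|\hat\theta(a)-\bar\theta(a)|\le\hat q\,\hat\sigma(a)\text{ for all }a\in\mathcal A_0\big)\to1-\alpha.$$

One may replace $\bar\theta$ by $\theta$ if $|\bar\theta-\theta|/\|\xi\|_2$ is $o_p(1)$ in (a), or uniformly $o_p(\log^{-1/2}t)$ in (b).

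**Remark 4.3.** Under the hypotheses of [4], KPV, PMMR and KAP converge at polynomial rates in RKHS norm [4, S.M. E.1–E.2]. With $M_t=\log^2t$, the conditions on $e_t$ therefore hold for *all* values of their exponents.

The remaining conditions concern only the smoother. S.M. (B) verifies (a) for ridge weights. S.M. (C) verifies (b) for the weights (7) with $b=t^{-\beta}$ and $0<\beta<1/d$. With the kernel constructed there, the band covers an $s$-Hölder curve $\theta$ itself when $\beta>1/(2s+d)$.

### 4.3 The exact minimax constant

Let $\mathcal A=[0,1]^d$, and let $\|\cdot\|_{\mathcal A_0}$ be the supremum norm on a closed cube $\mathcal A_0$ in its interior. For non-integer $s>0$ and $k=\lfloor s\rfloor$, put

$$[g]_s=\sup_{x\ne x'}\frac{\|D^kg(x)-D^kg(x')\|}{|x-x'|^{s-k}},\qquad \mathsf c_{s,d}=\sup\{g(0):\ g\in C^k(\mathbb R^d),\ [g]_s\le1,\ \|g\|_2\le1\}.$$

This is the optimal recovery constant of [8]. Let $P_a$ be the law of $(Y,Z,W)$ given $A=a$, with expectation $\mathbb E_a$.

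**Assumption 4.4.**

(i) $\mathcal H_{\mathcal A}$ is norm-equivalent to the Sobolev space $H^m$, with $d/2<m<s$. The spaces $\mathcal H_{\mathcal W}$ and $\mathcal H_{\mathcal Z}$ are dense in $L_2$ of every probability measure.

(ii) $Y$ is bounded, $A$ has a continuous positive density $p$, and $a\mapsto P_a$ is continuous in total variation.

(iii) For every $a$, the maps $g(W)\mapsto\mathbb E_a[g(W)\mid Z]$ and $g(Z)\mapsto\mathbb E_a[g(Z)\mid W]$ are injective on square-integrable functions.

(iv) The functions $r$, $\operatorname{Var}(\varphi_0(Z,A)\mid W,A)$ and $\operatorname{Var}(Y\mid Z,W,A)$ are bounded away from zero.

(v) $[\theta]_s<L$, and $[\theta]_{s'}<\infty$ for some $s'\in(s,k+1)$.

Condition (iii) is the usual completeness condition for uniqueness of the bridges. It places no limit on the ill-posedness.

Take $h_0,\varphi_0$ to be the bridges of minimum RKHS norm. Let $\mathcal N_t$ be the set of laws $Q$ that have bridges $h_Q,\varphi_Q$ and a curve $\theta_Q=\mathbb E_Qh_Q(W,\cdot)$ satisfying

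$$\Big|\frac{dQ}{dP}-1\Big|\le\frac1{\log t},\qquad \|h_Q-h_0\|+\|\varphi_Q-\varphi_0\|\le\frac1{\log t},\qquad [\theta_Q]_s\le L.$$

Define

$$V=\max_{a\in\mathcal A_0}\frac{\mathbb E[\varphi_0(Z,a)^2\{Y-h_0(W,a)\}^2\mid A=a]}{p(a)},\qquad b_t=\Big(\frac{2d}{2s+d}\cdot\frac{V\log t}{L^2\,t}\Big)^{\frac1{2s+d}},$$

$$\psi_t=\mathsf c_{s,d}\,L\,b_t^s=\mathsf c_{s,d}\,L^{\frac d{2s+d}}\Big(\frac{2d}{2s+d}\cdot\frac{V\log t}{t}\Big)^{\frac s{2s+d}}.$$

**Theorem 4.5 (Exact local minimax constant).** Suppose Assumptions (3.1) and (4.4) hold, and let $\gamma\in(0,1)$.

(a) There is a kernel $K$, depending only on $(s,d,\gamma)$, with the following property. Algorithm 1 with the pilots (6), the weights (7), $b=b_t$ and $\rho^2=\log t/(tb^d)$ satisfies
$$\sup_{Q\in\mathcal N_t}Q\big(\|\hat\theta-\theta_Q\|_{\mathcal A_0}>(1+\gamma)\psi_t\big)\to0.$$

(b) With the infimum taken over all estimators,
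$$\inf_{\tilde\theta}\sup_{Q\in\mathcal N_t}Q\big(\|\tilde\theta-\theta_Q\|_{\mathcal A_0}\ge(1-\gamma)\psi_t\big)\to1.$$

To first order, hidden confounding thus affects the optimal uniform error only through the number $V$. The algorithm depends on $P$ only through $V$, which can be estimated (S.M. (C)). In terms of bands, $\hat\theta\pm(1+\gamma)\psi_t$ has coverage tending to one uniformly over $\mathcal N_t$. Any band of half-width below $(1-\gamma)\psi_t$ has worst-case coverage tending to zero.

**Remark 4.6 (Arbitrary ill-posedness).** Let $U$ be uniform on the circle, and put $W=U+N_1$ and $Z=U+N_2$. The noises are independent and share a symmetric density with nonzero Fourier coefficients $c_n=\mathbb E\cos(nN_1)$. Given $U$, let $A$ have density $4/\{5+3\cos(U-2\pi a)\}$ on $[0,1]$.

Use periodic Sobolev kernels for the proxies. For smooth $\vartheta$ and any $g\in\mathcal H_{\mathcal W}$, let $Y$ be $\vartheta(A)+\mathbb E[g(W)\mid U]$ plus independent uniform noise on $[-1,1]$. Then

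$$h_0=\vartheta(a)+g(w),\qquad \varphi_0=\tfrac14\{5+3c_1^{-1}\cos(z-2\pi a)\},\qquad \tfrac12\le r\le2.$$

Condition (iii) holds because convolution with the noise density is injective. Theorem (4.5) applies however fast $c_n$ decays.

**Remark 4.7.** As in the efficiency theory of [7], the model is defined through the observed-data bridge equations. Each $Q\in\mathcal N_t$ also arises from a causal model with the conditional independences of Section (2) and curve $\theta_Q$: take $U=(W,\,Y-h_Q(W,A))$. We do not require the alternatives to satisfy completeness with respect to $U$.

## 5 Discussion and conclusion

One linear solve per dose removes the first-order dependence of kernel DR estimation on the ill-posedness of the bridge equations. This gives uniform consistency under weaker hypotheses than [4], inference with very slow pilots, and the optimal constant in the supremum norm.

Some limitations remain. Both bridges must lie in their RKHSs, so our assumptions and the product rate conditions of [9] are not nested. The exact constant is proved for known $(s,L)$ with non-integer $s$, and for unique bridges. We have not studied finite-sample performance numerically.

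# Supplementary Material

Section (A) derives the algorithm and its error decomposition. Section (B) proves Theorems (4.1) and (4.2). Sections (C) and (D) prove the two parts of Theorem (4.5). The constant $C$ does not depend on $t$ or $a$ and may change between lines.

## A Algorithm derivation and error decomposition

Let $\Phi$ and $\Psi$ have columns $\phi_{\mathcal{WA}}(w_i,a_i)$ and $\phi_{\mathcal{ZA}}(z_i,a_i)$. Then

$$\hat T=\Psi\Xi\Phi^*,\qquad \hat\nu-\hat T\hat h=\Psi\Xi\hat{\boldsymbol\varepsilon},\qquad \Phi^*(\hat\mu-\hat T^*\hat\varphi)=\mathbf d.$$

Algorithm 1 follows from

$$G\Psi\Xi=(\Phi\mathbf M\Phi^*+\rho^2)^{-1}\Phi\mathbf M=\Phi(\mathbf{ML}+\rho^2\mathbf I)^{-1}\mathbf M.$$

The next lemma is deterministic. It holds for any $(\hat T,\hat\nu,\hat\mu)$, including the frozen choice.

**Lemma A.1.** Put $\zeta=\hat\nu-\hat Th_0$ and $\eta=\hat\mu-\hat T^*\varphi_0$. Then

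$$\big|\hat\theta(a)-F(h_0,\varphi_0)-\langle\eta,G\zeta\rangle\big|\le e_t(\|\eta\|+\|\zeta\|)+\rho\,e_t^2,\qquad |\langle\eta,G\zeta\rangle|\le\frac{\|\eta\|\,\|\zeta\|}{2\rho}.$$

*Proof.* Let $u=h_0-\hat h$ and $u'=\varphi_0-\hat\varphi$. Expanding $F$ gives

$$F(\hat h,\hat\varphi)=F(h_0,\varphi_0)-\langle\eta,u\rangle-\langle u',\zeta\rangle-\langle u',\hat Tu\rangle.$$

The correction in (5) equals $\langle\eta+\hat T^*u',\,G(\zeta+\hat Tu)\rangle$. Adding the two,

$$\hat\theta(a)-F(h_0,\varphi_0)=\langle\eta,G\zeta\rangle-\langle\eta,(I-G\hat T)u\rangle-\langle u',(I-\hat TG)\zeta\rangle-\langle u',(\hat T-\hat TG\hat T)u\rangle.$$

By the singular value decomposition of $\hat T$, the operators $G\hat T$ and $\hat TG$ lie between $0$ and $I$. Since $x/(x^2+\rho^2)\le1/(2\rho)$, we also have $\|G\|\le1/(2\rho)$ and $\|\hat T-\hat TG\hat T\|\le\rho/2$. ∎

The product of the pilot errors is now multiplied by $\rho$, which we choose at the scale of the sampling noise.

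For the choice (4), define

$$X_i=\varepsilon_i\,\phi_{\mathcal{ZA}}(z_i,a_i),\qquad X_i'=\mu_W\otimes\phi_{\mathcal A}(a_i)-\varphi_0(z_i,a_i)\,\phi_{\mathcal{WA}}(w_i,a_i),$$

and $\eta'=(\hat\mu_W-\mu_W)\otimes\sum_i\xi_i\phi_{\mathcal A}(a_i)$. Then

$$\zeta=\sum_i\xi_iX_i,\qquad \eta=\sum_i\xi_iX_i'+\eta',\qquad F(h_0,\varphi_0)=\bar\theta(a)+\sum_i\xi_i\chi_i+\langle h_0,\eta'\rangle.\tag{8}$$

Given the design, the triples $(X_i,X_i',\chi_i)$ are independent, and they are centred by (3). Their $q$-th absolute moments are at most $q!\,C^q$.

We use Bernstein's inequality in separable Hilbert spaces [19]. If independent centred vectors $J_i$ satisfy $\sum_i\mathbb E\|J_i\|^q\le\frac12q!\,\mathsf v\,\mathsf m^{q-2}$ for all $q\ge2$, then

$$P\Big(\Big\|\sum_iJ_i\Big\|>\sqrt{2\mathsf vx}+2\mathsf mx\Big)\le2e^{-x}.\tag{9}$$

For the sums in (8), conditionally on the design, we may take $\mathsf v=C\|\xi\|_2^2$ and $\mathsf m=C\|\xi\|_\infty$. If $Y$ is bounded, we may take for $\mathsf v$ the sum of the conditional second moments.

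## B Consistency and inference results

**Proof of Theorem (4.1)(a).** Let $\Sigma=\mathbb E[\phi_{\mathcal A}(A)\otimes\phi_{\mathcal A}(A)]$, with empirical version $\hat\Sigma$. The ridge weights are

$$\xi_i(a)=t^{-1}\langle\phi_{\mathcal A}(a_i),(\hat\Sigma+\lambda)^{-1}\phi_{\mathcal A}(a)\rangle.$$

Hence $\|\sum_i\xi_i\phi_{\mathcal A}(a_i)\|\le1$ and

$$\sup_a\|\zeta\|\le\lambda^{-1}\Big\|t^{-1}\sum_iX_i\otimes\phi_{\mathcal A}(a_i)\Big\|.$$

The same bound holds for the sum of the $X_i'$. By (9) and the Borel–Cantelli lemma,

$$\sup_a(\|\zeta\|+\|\eta\|+\|\eta'\|)=O(t^{-1/4}\sqrt{\log t})\quad\text{almost surely}.$$

Since $\sum_i\xi_i\chi_i=\langle\varphi_0,\zeta\rangle$, Lemma (A.1) and (8) give $\sup_a|\hat\theta-\bar\theta|=O(t^{-1/4}\log t)$.

It remains to bound the bias. The curve $\theta=\langle h_0,\mu_W\otimes\phi_{\mathcal A}(\cdot)\rangle$ lies in $\mathcal H_{\mathcal A}$, and $\theta-\bar\theta=\lambda(\hat\Sigma+\lambda)^{-1}\theta$. This differs from $\lambda(\Sigma+\lambda)^{-1}\theta$ by at most $\|\theta\|\,\|\hat\Sigma-\Sigma\|/\lambda$, which tends to zero almost surely.

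As $\lambda\to0$, the function $\lambda(\Sigma+\lambda)^{-1}\theta$ converges in $\mathcal H_{\mathcal A}$ to the projection of $\theta$ on $\ker\Sigma$. An element of $\ker\Sigma$ is continuous and vanishes $P_A$-almost everywhere, so it vanishes on the support $\mathcal A$. ∎

**Proof of Theorem (4.1)(b).** By (3) and continuity, $C_ah_0(\cdot,a)=\nu_a$ and $C_a^*\varphi_0(\cdot,a)=\mu_W$ for every $a$. Let $\hat C_a$ and $\hat\nu_a$ be the ridge estimates. The frozen residuals are

$$\zeta=\{\hat\nu_a-\nu_a-(\hat C_a-C_a)h_0(\cdot,a)\}\otimes\phi_{\mathcal A}(a),$$

$$\eta=\{\hat\mu_W-\mu_W-(\hat C_a-C_a)^*\varphi_0(\cdot,a)\}\otimes\phi_{\mathcal A}(a).$$

Both are uniformly $O_p(\delta_t)$. So is

$$F(h_0,\varphi_0)-\theta(a)=\langle\varphi_0,\zeta\rangle+\langle h_0(\cdot,a),\hat\mu_W-\mu_W\rangle.$$

Apply Lemma (A.1) with $\rho=\delta_t$. ∎

**Proof of Theorem (4.2)(a).** Second moments give $\|\zeta\|+\|\eta\|=O_p(\|\xi\|_2)$ and $\|\eta'\|=O_p(\pi_2\|\xi\|_2)$. Lemma (A.1) and (8) therefore yield

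$$\hat\theta(a)-\bar\theta(a)=\sum_i\xi_i\chi_i+\|\xi\|_2\,O_p\big(e_t+M_te_t^2+M_t^{-1}+\pi_2\big).$$

Given the design, the leading sum has variance $\sigma^2(a)=\sum_i\xi_i^2v(a_i)\asymp\|\xi\|_2^2$. Its Lyapunov ratio is at most $C\pi_1$, so it is asymptotically normal.

Chebyshev's inequality gives $\sum_i\xi_i^2\chi_i^2=\sigma^2(1+O_p(\pi_1))$. When $e_t\le1$,

$$|\hat\chi_i-\chi_i|\le Ce_t(1+|y_i|).\tag{10}$$

Since $\sum_i\bar\xi_i^2(1+|y_i|)^2=O_p(1)$, it follows that $\hat\sigma/\sigma\to1$ in probability. ∎

**Proof of Theorem (4.2)(b).** We use three results of [6]: Corollary 2.1, Lemma 3.1 and Lemma 2.1. Let $x_1,\dots,x_t\in\mathbb R^N$ be independent and centred, with $N\le t^C$. Suppose that, for all $i,j$ and some $1\le B_t\le Ct^{1/2-c}$,

$$t^{-1}\sum_l\mathbb Ex_{lj}^2=1,\qquad \max_{q=1,2}t^{-1}\sum_l\mathbb E|x_{lj}|^{2+q}/B_t^q+\mathbb E e^{|x_{ij}|/B_t}\le4.$$

Let $\Gamma$ be a centred Gaussian vector with the covariance of $t^{-1/2}\sum_ix_i$. Then:

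1. The Kolmogorov distance between $\|t^{-1/2}\sum_ix_i\|_\infty$ and $\|\Gamma\|_\infty$ tends to zero, uniformly over such arrays.
2. Changing the covariance of $\Gamma$ by at most $\Delta$ entrywise changes the law of $\|\Gamma\|_\infty$ by at most $C\Delta^{1/3}\{1\vee\log(2N/\Delta)\}^{2/3}$ in that distance.
3. The variable $\|\Gamma\|_\infty$ lies in any given interval of length $\delta$ with probability at most $C\delta\{1\vee\log(2N/\delta)\}^{1/2}$.

Condition on a design that satisfies the hypotheses, and let $\mathcal A_t\subset\mathcal A_0$ index the net. We have $\max_i|y_i|=O_p(\log t)$ and $\max_i|g_i|=O_p(\log t)$. Moving from $a$ to its net point therefore changes $\hat\sigma/\|\xi\|_2$, and each $\bar\xi$-weighted sum of $X_i$, $X_i'$, $\chi_i$ or $\hat\chi_ig_i$, by $O_p(t^{-1}\log^2t)$.

By (9) and a union bound, $(\|\zeta\|+\|\eta\|)/\|\xi\|_2=O_p(\sqrt{\log t})$ uniformly on $\mathcal A_0$. Lemma (A.1) then gives

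$$\sup_{\mathcal A_0}\frac{|\hat\theta-\bar\theta-\sum_i\xi_i\chi_i|}{\|\xi\|_2}=O_p\Big(e_t\sqrt{\log t}+e_t^2\log^2t+\frac1{\log t}\Big)=O_p\Big(\frac1{\log t}\Big).\tag{11}$$

Next, we claim that

$$\max_{a,a'\in\mathcal A_t}\Big|\sum_i\bar\xi_i(a)\bar\xi_i(a')\{\hat\chi_i^2-v(a_i)\}\Big|=O_p(\log^{-3}t).\tag{12}$$

The coefficients in this sum have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $t^{-c}$. By (10), replacing $\hat\chi_i$ with $\chi_i$ costs $O_p(e_t\log^2t)$. By the Marcinkiewicz–Zygmund inequality, the remaining centred sum has $L_q$ norm at most $C_qt^{-c}$ for every $q\ge2$. A union bound with $q$ large proves (12).

By (11) and (12), the studentized supremum and its multiplier version are within $O_p(1/\log t)$ of

$$\max_{\mathcal A_t}\frac{|\sum_i\xi_i\chi_i|}{\sigma}\qquad\text{and}\qquad\max_{\mathcal A_t}\frac{|\sum_i\xi_i\hat\chi_ig_i|}{\sigma},$$

respectively. Apply fact 1 to the first, with $x_{ia}=\sqrt t\,\xi_i(a)\chi_i/\sigma(a)$. Apply fact 2 and (12) to the second. Fact 3 absorbs any error of order $o_p(\log^{-1/2}t)$, including a bias of that order.

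Both conditional distribution functions are thus uniformly within $o_p(1)$ of that of $\|\Gamma\|_\infty$. The latter is continuous and depends only on the design, which proves the coverage statement. ∎

**Ridge weights satisfy the conditions of (a).** Let $\lambda\to0$ and $t\lambda^2\to\infty$. Suppose that evaluation at $a$ is not $L_2(P_A)$-continuous on $\mathcal H_{\mathcal A}$. This holds if $\mathcal A$ is compact, $k_{\mathcal A}$ is universal and $P(A=a)=0$.

The bias argument in the proof of Theorem (4.1)(a) shows that, for every $f\in\mathcal H_{\mathcal A}$,

$$|f(a)|+o_p(1)=\Big|\sum_i\xi_if(a_i)\Big|\le\sqrt t\,\|\xi\|_2\big(\|f\|_{L_2(P_A)}+o_p(1)\big).$$

Hence $\sqrt t\,\|\xi\|_2\to\infty$ in probability. Since $\|\xi\|_\infty\le1/(t\lambda)$ and $\|\sum_i\xi_i\phi_{\mathcal A}(a_i)\|\le1$, both $\pi_1$ and $\pi_2$ tend to zero.

## C The exact constant: upper bound

### C.1 Optimal recovery and local weights

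The first lemma is a compactly supported form of the duality in [8].

**Lemma C.1.** Let $\gamma\in(0,1)$.

(i) There is $f\in C_c^\infty(\mathbb R^d)$ with $[f]_s<1$, $\|f\|_2<1$ and $f(0)\ge(1-\gamma)\mathsf c_{s,d}$.

(ii) There are a ball $\mathbb B$, a smooth $K$ supported in its interior, and $\beta_K\ge0$ such that
$$\Big|g(0)-\int Kg\Big|\le\beta_K[g]_s\ \text{ for all $s$-Hölder $g$ on }\mathbb B,\qquad \beta_K+\|K\|_2<(1+\gamma)\mathsf c_{s,d}.$$

*Proof.* On a unit ball, $g$ is within $C[g]_s$ of its Taylor polynomial of degree $k$. All norms on such polynomials are equivalent. So the derivatives of order at most $k$ at the centre are bounded by $C([g]_s+\|g\|_2)$. In particular $\mathsf c_{s,d}<\infty$.

For (i), multiply a nearly extremal $g$ by a smooth cutoff at scale $n$ with values in $[0,1]$. By Leibniz's rule and the derivative bounds, $[g]_s$ increases by $o(1)$ as $n\to\infty$. Now mollify, and multiply by a constant slightly below $1$.

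For (ii), let $\mathsf c_n$ be the value of the extremal problem on the ball $\mathbb B$ of radius $n$. The derivative bounds, the Arzelà–Ascoli theorem and Fatou's lemma give $\limsup_n\mathsf c_n\le\mathsf c_{s,d}$. Fix $n$ large.

Apply the Hahn–Banach theorem to the functional $(g,g)\mapsto g(0)$, defined on the diagonal of the space of pairs with seminorm $\max([g]_s,\|g'\|_2)$. It gives

$$g(0)=\ell(g)+\int K_0g,\qquad |\ell(g)|\le\beta_0[g]_s,\qquad \beta_0+\|K_0\|_2\le\mathsf c_n.$$

Approximate $K_0$ in $L_2$ by a smooth $K$, supported in the interior of $\mathbb B$, with the same moments up to degree $k$. Subtracting the Taylor polynomial of $g$ shows that $|\int(K-K_0)g|\le C\|K-K_0\|_2[g]_s$. ∎

Put $n_b=tb^d$. In the rest of this section the data are drawn from an arbitrary sequence $Q=Q_t\in\mathcal N_t$, which yields uniformity over $\mathcal N_t$. The next lemma uses only that the density of $A$ converges uniformly to the continuous positive function $p$.

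**Lemma C.2.** Let $K$ be as in Lemma (C.1), let $b\to0$, and let $n_b\ge t^c$ for some $c>0$. With probability tending to one, the weights (7) satisfy the following, uniformly in $a,a'\in\mathcal A_0$.

(i) At most $Cn_b$ weights are nonzero, all with $|a_i-a|\le Cb$. Moreover,
$$\xi_i(a)=\frac{K(x_i)+o_p(1)}{n_b\,p(a)},\qquad n_b\|\xi(a)\|_2^2=\frac{\|K\|_2^2}{p(a)}+o_p(1).$$

(ii) $\|\xi(a)-\xi(a')\|_\infty\le C|a-a'|/(b\,n_b)$.

(iii) $|\sum_i\xi_i(a)g(a_i)-g(a)|\le(\beta_K+o_p(1))\,b^s[g]_s$, simultaneously for all $g$.

*Proof.* For Lipschitz, compactly supported $g$, inequality (9) and a polynomial grid give

$$\sup_{a\in\mathcal A_0}\Big|n_b^{-1}\sum_ig(x_i)-p(a)\int g\Big|=o_p(1).\tag{13}$$

This bounds the local counts. It also shows that the matrix in (7), divided by $n_bp(a)$, converges uniformly to $\mathbf S=\int\Omega\mathbf u\mathbf u^\top$. The matrix $\mathbf S$ is invertible, because $K$ is nonzero but vanishes on an open subset of $\{\Omega>0\}$.

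Since $\Omega K=K$ and $K$ is a coordinate of $\mathbf u$, we have $(\int K\mathbf u)^\top\mathbf S^{-1}\mathbf u\,\Omega=K$. This proves (i). The normalized matrix is Lipschitz in $a/b$ by the bound on the counts, and (ii) follows.

For a polynomial $R$ of degree at most $k$, (7) gives $\sum_i\xi_iR(x_i)=\int KR=R(0)$. So in (iii) we may replace $g(a+b\,\cdot)$ by its Taylor remainder $b^s[g]_sR$. Here $R(0)=0$ and $[R]_s\le1$, and $R$ ranges over a totally bounded subset of $C(\mathbb B)$.

Applying (i) and (13) to a finite net of Lipschitz functions gives $\sum_i\xi_iR(x_i)=\int KR+o_p(1)$ uniformly. Finally, $|\int KR|\le\beta_K$. ∎

In particular, $\sum_i\xi_i=1$, $\|\xi\|_1\le C$, $\pi_1\le Cn_b^{-1/2}$ and $\pi_2\le Cb^{d/2}$. Part (ii) supplies a net of polynomial size. Together with (iii), this proves the claims about local weights in Remark (4.3).

### C.2 Consistency of the pilots

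**Lemma C.3.** The pilots (6) satisfy $\|\hat h-h_Q\|+\|\hat\varphi-\varphi_Q\|=o_p(1)$.

*Proof.* Let $T=\mathbb E_P[\phi_{\mathcal{ZA}}\otimes\phi_{\mathcal{WA}}]$. By Assumption (4.4)(i), applied to one factor at a time, both tensor product spaces are dense in the corresponding $L_2$ spaces. Hence $\ker T=\{g:\mathbb E[g(W,A)\mid Z,A]=0\}$. The minimum-norm bridge $h_0$ is therefore orthogonal to $\ker T$.

With uniform weights and $\rho=t^{-1/4}$,

$$\hat h-h_Q=G(\hat\nu-\hat Th_Q)-\rho^2(\hat T^*\hat T+\rho^2)^{-1}h_Q.$$

The first term is $O_p(t^{-1/4})$. For fixed $\lambda>0$ and large $t$, the second has norm at most

$$\|h_Q-h_0\|+\|\lambda(\hat T^*\hat T+\lambda)^{-1}h_0\|.$$

Since $\hat T\to T$ in probability, this bound converges to $\|\lambda(T^*T+\lambda)^{-1}h_0\|$, which tends to zero as $\lambda\to0$. The argument for $\hat\varphi$ is the same, with $T^*$ in place of $T$. ∎

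### C.3 Proof of Theorem (4.5)(a)

Take $K$ from Lemma (C.1). Apply Lemma (A.1) and (8) under $Q$, with $h_Q,\varphi_Q$ in place of $h_0,\varphi_0$. All summands are bounded, and $\rho\asymp\psi_t$.

Inequality (9) on a grid of mesh $t^{-2}$, together with Lemma (C.2), shows that with probability tending to one

$$\sup_{\mathcal A_0}(\|\zeta\|+\|\eta\|)\le C\rho.$$

Also $\sup_{\mathcal A_0}\|\eta'\|=O_p(t^{-1/2})=o_p(\rho)$. By Lemma (C.3), uniformly on $\mathcal A_0$,

$$\hat\theta-\theta_Q=(\bar\theta_Q-\theta_Q)+\sum_i\xi_i\chi_i+\langle\eta,G\zeta\rangle+o_p(\rho).\tag{14}$$

*Step 1: the quadratic term is $o_p(\rho)$.* Define

$$T_a=\mathbb E_a[\phi_{\mathcal{ZA}}(Z,a)\otimes\phi_{\mathcal{WA}}(W,a)],\qquad \Sigma_a=\mathbb E_a[\phi_{\mathcal{WA}}(W,a)\otimes\phi_{\mathcal{WA}}(W,a)].$$

Both are continuous in $a$ in trace norm. The weights are local, sum to one and are bounded in $\ell_1$. So the conditional mean of $\hat T$ given the design is $T_a+o(1)$. By (9), $\sup_{\mathcal A_0}\|\hat T-T_a\|=o_p(1)$.

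The vector $g=G\zeta$ satisfies $\|g\|\le C$ and $\|\hat Tg\|\le\|\zeta\|$. Therefore $\sup_{\mathcal A_0}\|T_ag\|=o_p(1)$.

If $T_ag'=0$, then $\mathbb E_a[g'(W,a)\mid Z]=0$ by density of $\mathcal H_{\mathcal Z}$. Completeness then gives $g'(W,a)=0$ almost surely. Hence $\ker T_a\subset\ker\Sigma_a$.

Put $R_a=(I+nT_a^*T_a)^{-1}$. As $n\to\infty$, the continuous functions $a\mapsto\operatorname{tr}(R_a\Sigma_a)$ decrease to zero. By Dini's theorem, their supremum $\iota_n$ tends to zero.

Fix $n$. The vector $X_i'$ is a centred, bounded multiple of $\phi_{\mathcal{WA}}(w_i,a_i)$. So, when $\xi_i(a)\neq0$, the conditional second moment of $R_aX_i'$ is at most $C\iota_n+o(1)$. Inequality (9) on the grid and uniform continuity of $a\mapsto R_a$ give

$$\sup_{\mathcal A_0}\|R_a\eta\|\le(C\sqrt{\iota_n}+o_p(1))\rho,$$

with $C$ independent of $n$. Since $\|(I-R_a)g\|\le\sqrt n\,\|T_ag\|$,

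$$|\langle\eta,g\rangle|\le\|R_a\eta\|\,\|g\|+\sqrt n\,\|\eta\|\,\|T_ag\|\le(C\sqrt{\iota_n}+o_p(1))\rho.$$

Letting $n\to\infty$ completes the step.

*Step 2: the linear term.* The function $v$ is continuous, and $\mathbb E_Q[\chi_i^2\mid a_i]=v(a_i)+o(1)$ uniformly. By Lemma (C.2)(i), the conditional variance of $\sum_i\xi_i\chi_i$ is at most $(1+o_p(1))\|K\|_2^2V/n_b$.

A grid of mesh $b/\log t$ has $N'$ points, with $\log N'\sim d\log t/(2s+d)$. Apply (9) with $x=\log N'+\log\log t$. The maximum over this grid is at most

$$(1+o_p(1))\,\|K\|_2\sqrt{2V\log N'/n_b}=(1+o_p(1))\,\|K\|_2\,Lb^s.$$

By Lemma (C.2), the weights at $a$ and at its nearest grid point differ by at most $C/(n_b\log t)$ in $\ell_\infty$ and $C/(\sqrt{n_b}\log t)$ in $\ell_2$. Applying (9) on the finer grid shows that these increments contribute $O_p(\rho/\log t)$.

*Step 3: conclusion.* By Lemma (C.2)(iii), the bias in (14) is at most $(\beta_K+o_p(1))Lb^s$. Thus

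$$\|\hat\theta-\theta_Q\|_{\mathcal A_0}\le(\beta_K+\|K\|_2+o_p(1))\,Lb^s.$$

By Lemma (C.1)(ii), this is below $(1+\gamma)\psi_t$ with probability tending to one. ∎

**Estimating $V$.** For any bandwidth as in Lemma (C.2), the statistic $\sup_{\mathcal A_0}n_b\hat\sigma^2(a)/\|K\|_2^2$ converges to $V$ in probability. This follows from (10), Lemmas (C.2) and (C.3), and (9) applied to the centred $\chi_i^2$ with weights $n_b\xi_i^2$.

The proof above holds for every deterministic $b\sim b_t$. By conditioning, $V$ may therefore be replaced with this estimate computed on $\lceil\sqrt t\rceil$ held-out observations.

## D The exact constant: lower bound

We prove Theorem (4.5)(b). Expectations are under $P$ unless marked otherwise.

Let $b=b_t$ and $\tau=Lb^s$, and take $f$ from Lemma (C.1)(i). Let $a^*\in\mathcal A_0$ maximize $v/p$. We have $v(a^*)>0$, by Assumption (4.4)(iv) and $\mathbb E[\varphi_0\mid A]=1$.

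Choose a cube of side $1/\log t$ in $\mathcal A_0$ that contains $a^*$. Pack it with $N$ disjoint cubes $I_j$ of side $b\log t$, with centres $a^j$, so that $\log N\sim d\log t/(2s+d)$. Then

$$t\tau^2b^d/V\sim2\log N.\tag{15}$$

For $\omega\in\{\pm1\}^N$, put

$$\Delta(a)=\tau\sum_j\omega_jf\big((a-a^j)/b\big).$$

For large $t$, the $j$-th bump is supported in the central half of $I_j$. We construct a law whose curve is exactly $\theta+\Delta$.

*Step 1: directions for the bridges.* Let $D=\chi/v(a^*)$, and fix $\delta>0$. We claim that there are $u\in\mathcal H_{\mathcal W}$ and $u'\in\mathcal H_{\mathcal Z}$ with $\mathbb Eu(W)=1$ such that, for all $a$ near $a^*$,

$$\|\mathbb E_a[D\varepsilon-u(W)\mid Z]\|_{L_2(P_a)}<\delta,\qquad \|\mathbb E_a[D\varphi_0+u'(Z)\mid W]\|_{L_2(P_a)}<\delta.\tag{16}$$

By Assumption (4.4)(i) and (iii), the functions $\mathbb E_{a^*}[u(W)\mid Z]$ with $u\in\mathcal H_{\mathcal W}$ have trivial orthogonal complement among square-integrable functions of $Z$. So they are dense. The same holds with $W$ and $Z$ exchanged. This gives (16) at $a^*$ with any tolerance.

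By (3) and continuity, $\mathbb Eu(W)=\mathbb E_{a^*}[\varphi_0u]$. This tends to $\mathbb E_{a^*}[\varphi_0D\varepsilon]=1$ as the tolerance shrinks, so we may normalize $u$.

Finally, both norms in (16) are continuous in $a$. This follows from continuity in total variation and the identity

$$\|\mathbb E_a[H\mid Z]\|_{L_2(P_a)}^2=\sup_{|g|\le\|H\|_\infty}\mathbb E_a[2Hg(Z)-g(Z)^2],$$

because the integrands are bounded and uniformly continuous in $a$.

*Step 2: laws that solve both bridge equations.* Set

$$h_\omega=h_0+u\otimes\Delta,\qquad \varphi_\omega=\varphi_0+u'\otimes\Delta,\qquad \varepsilon_\omega=Y-h_\omega(W,A),$$

and let $\tilde Y=Y-\mathbb E[Y\mid Z,W,A]$. On the event $\{A\in I_j\}$, define in turn

$$S_1=\Delta D-\mathbb E[\Delta D\mid W,\,A\in I_j],$$

$$S_2=\frac{r\,\mathbb E[1+S_1\mid A]-\mathbb E[(1+S_1)\varphi_\omega\mid W,A]}{\mathbb E[(\varphi_0-r)\varphi_\omega\mid W,A]}\,(\varphi_0-r),$$

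$$S_3=-\frac{\mathbb E[(1+S_1+S_2)\varepsilon_\omega\mid Z,A]}{\mathbb E[\tilde Y^2\mid Z,A]}\,\tilde Y.$$

Set all three to zero outside the cubes. Let $S=S_1+S_2+S_3$ and $dQ_\omega=(1+S)\,dP$. On $I_j$, the function $S$ depends on $\omega$ only through $\omega_j$.

The denominator of $S_2$ equals $\operatorname{Var}(\varphi_0\mid W,A)+O(\tau)$. By Assumption (4.4)(iv), both denominators are bounded away from zero for large $t$. Hence $|S|=O(\tau)$.

By construction,

$$\mathbb E[S_1\mathbf 1\{A\in I_j\}\mid W]=0,\qquad \mathbb E[S_2\mid W,A]=0,\qquad \mathbb E[S_3\mid Z,W,A]=0.$$

So $Q_\omega$ is a probability law with the same marginal of $W$, and the same probabilities of the cubes, as $P$. The density of its $A$-marginal relative to $P_A$ is $\mathbb E[1+S_1\mid A]$.

Since $\mathbb E[\tilde Y\varepsilon_\omega\mid Z,A]=\mathbb E[\tilde Y^2\mid Z,A]$, the definitions of $S_2$ and $S_3$ give

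$$\mathbb E[(1+S)\varphi_\omega\mid W,A]=r\,\mathbb E[1+S_1\mid A],\qquad \mathbb E[(1+S)\varepsilon_\omega\mid Z,A]=0.$$

Divide the first identity by $\mathbb E[1+S\mid W,A]$ and the second by $\mathbb E[1+S\mid Z,A]$. The results are exactly the equations (2) under $Q_\omega$, with bridges $\varphi_\omega$ and $h_\omega$. As $\mathbb Eu(W)=1$, the curve of $Q_\omega$ is $\theta+\Delta$.

*Step 3: membership in $\mathcal N_t$.* For $m<s''<s$, we have $\|\Delta\|_{H^m}\le C\|\Delta\|_{C^{s''}}=O(b^{s-s''})$. So the bridges, like the density, move by polynomially small amounts.

The bumps are separated by distances of order $b\log t$, so $[\Delta]_s\le L[f]_s$ for large $t$. At distances below $\sqrt b$, the Hölder quotient of $\theta$ is $O(b^{(s'-s)/2})$. At larger distances, that of $\Delta$ is $O(b^{(s-k)/2})$. Therefore

$$[\theta+\Delta]_s\le\max(L[f]_s,[\theta]_s)+o(1)\le L.$$

Thus $Q_\omega\in\mathcal N_t$ for all $\omega$ once $t$ is large.

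*Step 4: information in one cube.* Write $\|H\|_j^2=\mathbb E[H^2\mathbf 1\{A\in I_j\}]$. Continuity of $v$ and $p$ gives

$$\|\Delta D\|_j^2=(1+o(1))\,\tau^2b^d\|f\|_2^2/V.$$

The conditional density of $A$ given $W$ is $p/r$, which is bounded above and below. Each bump fills a fraction $O(\log^{-d}t)$ of its cube. Hence $|S_1-\Delta D|=O(\tau\log^{-d}t)$. Any function of this size has $\|\cdot\|_j$ norm $o(\tau b^{d/2})$.

Up to terms of this size, the numerators of the fractions in $S_2$ and $S_3$ are, respectively,

$$-\Delta\,\mathbb E[D\varphi_0+u'\mid W,A]\qquad\text{and}\qquad \Delta\,\mathbb E[D\varepsilon-u\mid Z,A]+\mathbb E[S_2\varepsilon\mid Z,A].$$

By (16), $\|S_2\|_j+\|S_3\|_j\le(C\delta+o(1))\tau b^{d/2}$, with $C$ independent of $\delta$. Since $\|f\|_2<1$, (15) lets us fix $\delta$ so small that, for some $\kappa\in(0,1)$ and all large $t$,

$$t\|S\|_j^2\le2(1-\kappa)\log N\qquad\text{for all }j\text{ and }\omega.\tag{17}$$

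*Step 5: testing.* Draw $\omega$ uniformly. Suppose an estimator has error below $(1-\gamma)\psi_t\le\tau f(0)$. Then it recovers every $\omega_j$ as the sign of $\tilde\theta(a^j)-\theta(a^j)$. It suffices to show that the probability of recovering $\omega$ tends to zero.

Condition on which cube, if any, contains each $a_i$. The law of these labels does not depend on $\omega$. By (9), with probability tending to one, all counts satisfy $n_j\le(1+o(1))\,tP(A\in I_j)$.

Given the labels, the cubes provide independent samples. The observations in $I_j$ have density $1+S$ relative to $P_j=P(\cdot\mid A\in I_j)$, and $\int S\,dP_j=0$.

For either value of $\omega_j$, let $\Lambda$ be the sum of $-\log(1+S)$ over these observations. Under $P_j^{\otimes n_j}$, the bounds (17) and $|S|=O(\tau)$ show that $\Lambda$ has mean at most $(1-\kappa+o(1))\log N$ and variance $O(\log N)$. By Chebyshev's inequality,

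$$P_j^{\otimes n_j}\big(\Lambda\le(1-\kappa/2)\log N\big)\ge\tfrac34.$$

Any test of $\omega_j$ gives one of its two answers with probability at least $1/2$ under $P_j^{\otimes n_j}$. By a change of measure, that answer has probability at least $\frac14N^{-1+\kappa/2}$ under the sign for which it is wrong. The Bayes error in each cube is therefore at least $\frac18N^{-1+\kappa/2}$.

The posterior factorizes over the cubes. Hence the probability of recovering all signs is at most

$$\big(1-\tfrac18N^{-1+\kappa/2}\big)^N+o(1)\le\exp(-N^{\kappa/2}/8)+o(1)\to0.\qquad∎$$
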